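# A polylogarithmic approximation algorithm for the multi-item discrete lot-sizing and scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-item discrete lot-sizing and scheduling problem on one machine is considered. Start-up costs depend on the item but not on the period. Holding costs are nonnegative and may depend arbitrarily on both. A deterministic polynomial-time algorithm is given that finds a feasible schedule costing $O(\log^{11}T)$ times the optimum, where $T$ is the number of periods. It rounds a linear program of polynomial size, and it needs neither overtime nor late deliveries.

**Key words:** Discrete Lot-sizing and Scheduling, Start-up Costs, Wagner–Whitin Costs, Approximation Algorithms, Linear Programming.

**AMS Subject classification:** 90B30, 90C10, 68W25.

## 1 Introduction

In short-term production planning, several items often compete for one machine. In each period the machine makes one unit of one item or stands idle. Long runs save start-up costs, but they build up stock, and they force the other items to be made early. The Discrete Lot-sizing and Scheduling Problem (DLSP) asks for the cheapest schedule that meets all demands on time.

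The multi-item problem is NP-hard; see Bruno and Downey [5] and Salomon et al. [17]. Fleischmann [9] solves it by branch and bound, with a Lagrangian bound that separates the items. Much polyhedral work concerns one item at a time, following the successful approach of Barany, Van Roy and Wolsey [3]. Magnanti and Vachani [15] give facets for a model with changeover costs. Van Hoesel and Kolen introduce the hole-bucket inequalities [10] and give an exact extended formulation [11]. Van Eijl and van Hoesel [7] give a linear description that suffices under Wagner–Whitin costs. Such bounds work well in practice, but they cannot give a good worst-case guarantee for several items (see section 2.1).

Approximation algorithms are known for neighbouring models. Levi, Lodi and Sviridenko [13] and Li [14] obtain constant ratios for capacitated lot-sizing in which all items share one set-up cost per order. Chen, Li and Liang [6] study fixed charge transportation, including charges that depend only on the source. For the multi-item DLSP with item-dependent start-up and holding costs we know of no published polynomial-time algorithm with a comparable guarantee, even when all costs are constant over time. We prove the following.

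**Theorem 1** *Consider the multi-item DLSP on one machine with $T$ periods, start-up costs $f_i\ge0$ and holding costs $h^i_t\ge0$. For every feasible instance, a schedule of cost $O(\log^{11}T)$ times the optimum can be found deterministically in polynomial time.*

The ratio does not depend on the number of items or on the costs. If start-up costs may also depend on the period, no ratio is attainable unless P = NP (see section 6).

The proof has two main parts. The first is a linear program that branches, in every dyadic interval, on the most expensive item that needs a start-up there. The second is a way to replace a convex combination of two plans by one plan that pays for each of them only in proportion to its weight. Several tools are borrowed. We use the disjunctive formulations of Balas [1] and the vertex counting argument of Manne [16]. Charging a run for the work that it blocks is an idea of Bansal et al. [2]. Counting restricted sequences along a dyadic tree is in the spirit of Batra, Garg and Kumar [4], and section 4.5 uses geometric grouping in the spirit of Karmarkar and Karp [12].

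Section 2 contains the model and a normal form. Section 3 describes the linear program. The mixing of two plans is the subject of section 4, and section 5 uses it to round the linear program. Section 6 contains some concluding remarks.

## 2 Preliminaries

### 2.1 Integer programming formulation

There are $n$ items, with demands $d^i_t\in\{0,1\}$. The variables $x^i_t$, $y^i_t$ and $s^i_t$ denote production, start-up and ending stock, with $x^i_0=s^i_0=0$.

$$\text{(DLSP)}\qquad\min\ \sum_{i,t}\,(f_iy^i_t+h^i_ts^i_t)$$

subject to

$$s^i_t=s^i_{t-1}+x^i_t-d^i_t,\qquad s^i_t\ge0,\qquad \sum_i x^i_t\le1,\tag{1}$$

$$x^i_t\le x^i_{t-1}+y^i_t,\qquad x^i_t,y^i_t\in\{0,1\}.\tag{2}$$

Nonnegative unit production costs $p^i_t$ with $p^i_t+h^i_t\ge p^i_{t+1}$ (Wagner–Whitin costs) are covered as well. They can be absorbed in the holding costs, up to a nonnegative constant.

We assume that the instance is feasible and that every item has a demand, so $n\le T$. Overproduction can always be deleted at no cost. By adding empty periods we may assume that $T=2^L$, where $L$ exceeds a suitable constant. All constants in $O(\cdot)$ are absolute.

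We write $(a,b]=\{a+1,\dots,b\}$. For an interval $I$ we put $d(I)=\sum_{t\in I}d_t$ and $\bar d(I)=|I|-d(I)$, and we drop the item index when it is clear. An item *switches* at $t$ if $x_t\ne x_{t+1}$. There are at most two switches per start-up.

EXAMPLE. Let $T=2q$. Item 1 has a demand in every even period, $f_1=0$ and $h^1_t=1$. Item 2 has demands in the last $q$ periods, $f_2=q$ and $h^2_t=0$. Average the schedules of item 1 on the odd and on the even periods, and those of item 2 on the two halves of the horizon. This point satisfies (1) and every single-item inequality, and it costs $3q/2$. But a run of item 2 of length $\ell$ causes a cost of at least $q+\lfloor\ell^2/4\rfloor\ge\ell\sqrt{q-1/4}$. So the single-item convex hulls leave a gap of $\Omega(\sqrt T)$.

### 2.2 A normal form

An instance is in *normal form* if its objective is $\sum_{i,t}(f_iy^i_t+c^i_tx^i_t)$ and the following hold, with $m=L+1$.

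(N1) Each $f_i$ equals $2^j$ for some $j\in\{1,\dots,m\}$, the *class* of item $i$. Some item has class $m$.

(N2) For each item, $c_t$ is nonincreasing in $t$ and takes $O(L)$ values, all in $[0,2T^3]$. It is zero whenever $d_t=1$.

**Lemma 2** *An $\alpha$-approximation algorithm for instances in normal form yields an $O(\alpha L)$-approximation algorithm for DLSP.*

**Proof.** If all $f_i$ are zero, DLSP is a minimum cost flow problem. Otherwise scale the costs so that $\max_i f_i=2T$. Then the optimum OPT is at least $2T$. Round each $f_i$ up to a power of two that is at least 2. This at most triples the optimum.

Lower every $h^i_t>2T^2$ to $2T^2$. If the schedule found later holds stock where a cost was lowered, then its modified cost is at least $2T^2$. In that case we return a schedule of minimum holding cost instead, which costs at most $\mathrm{OPT}+2T^2$.

Fix an item, and put $H(t,r)=\sum_{t\le u<r}h_u$ and
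$$E(a,b]=\sum_{a<t<b}h_t\min\{\bar d(a,t],\,d(t,b]\}.$$
Cut the horizon greedily into maximal *segments* $(a,b]$ with $E(a,b]\le f$. A schedule without a switch inside $(a,b]$ has $s_t\ge d(t,b]$ throughout or $s_t\ge\bar d(a,t]$ throughout. Apply this to each segment but the last, extended by one period. It follows that $f$ times the number of segments is at most three times the cost of the item in any schedule.

In a segment $(a,b]$ put $t^*=a+d(a,b]$. The minimum in $E$ equals $\bar d(a,t]$ for $t\le t^*$ and $d(t,b]$ for $t\ge t^*$. Call $(t^*,b]$ a *right span*. Cut $(a,t^*]$ into $O(L)$ *left spans*, according to whether $H(a+1,t)$ lies in $[0,1/T]$, $(1/T,2/T]$, $(2/T,4/T]$, and so on.

For each span $(a',b']$ that contains a demand, create a new item with these demands and start-up cost $f$. Put $c_t=0$ for $t>a'$. For $t\le a'$ take $H(t,a'+1)$ for a right span and $H(t,b')$ for a left span, and round this up to a power of two that is at least $1/T$. The new instance is in normal form.

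*From the new instance to the old one.* Take a schedule without overproduction. Inside its span, a new item has $s_t\le d(t,b']$ and $s_t\le s_{a'}+\bar d(a',t]$. Use the first bound for right spans and the second for left spans. Then the holding cost of the new item is at most $\sum_tc_tx_t+f$. So merging the new items at most doubles the cost.

*From the old instance to the new one.* Take an optimal schedule without overproduction. In each span let the earliest units serve as many of its own demands as possible. At most $\bar d(a',b']$ units of the span are left over, since a unit can serve a demand of its own period. The number of unserved demands of the span is at most $s_{a'}$. So the leftover units, taken in order, serve the unserved demands of later spans. This cuts the runs at $O(1)$ places per span, and the start-up costs become $O(L)\mathrm{OPT}$.

Consider a unit made at $t\le a'$ for a demand at $r\in(a',b']$. The values $H(t,r)$ sum to at most the old holding cost. For a right span the unrounded cost is at most $H(t,r)$. For a left span it exceeds $H(t,r)$ by at most
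$$H(a'+1,b')\le\max\{H(a+1,a'+1),\,1/T\}.$$
If $t\le a$, this is at most $H(t,r)+1/T$. At most $\bar d(a,a']$ units have $t>a$, and their total excess is at most $\sum_{a'<u<b'}h_u\bar d(a,u]$. These last terms sum to at most $f$ per segment. So the production costs are $O(\mathrm{OPT})$. $\square$

From now on the instance is in normal form, and OPT is its optimum.

### 2.3 Plans, bins and cells

A *node* is a dyadic interval of periods. The nodes form a binary tree. A *plan* on a node $v=(a,b]$ consists of real numbers $x^i_t\ge0$ for $t\in v$ and $s^i_t\ge0$ for $a\le t\le b$ that satisfy (1) on $v$. We denote it by $x$. Its *boundary* is $\partial x=(s^i_a,s^i_b)_i$. We put
$$C(x)=\sum_{i,t}c^i_tx^i_t,\qquad K(x)=\sum_i(c^i_{a+1}-c^i_b)\,s^i_a .$$

**Bins.** An interval $I=(a,b]$ is *admissible* for class $j$ if some item $i^*$ of that class, the *exempt* item, satisfies
$$\sum_{i\ne i^*}c^i_{a+1}\,d^i(I)\le2^j.\tag{3}$$
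Single periods are admissible, and (3) is inherited by subintervals. The *bins* of class $j$ are its maximal admissible nodes. They partition the horizon.

A plan *uses* a bin if it makes an item of that class in it. A plan on $v$ has *level at most $k$* if it uses no bin of class above $k$ that is contained in $v$. Let $P(x)$ be $C(x)$ plus $2^j$ for each used bin of class $j$ that is contained in $v$.

**Cells.** Fix an item and a node $u=(a,b]$. Put $\omega(u)=\min\{d(u),\bar d(u)\}$. The *anchor* $\hat u$ is $a$ if $d(u)\le\bar d(u)$, and $b$ otherwise. Since $0\le x_t\le1$,
$$s_t\ge s_{\hat u}-\omega(u)\qquad(a\le t\le b).\tag{4}$$
Let $\chi(u)=0$ if $c_t$ is constant on $u$, and $\chi(u)=1$ otherwise. For a plan on $v$ define
$$\phi_u=\Big(3-\frac{s_{\hat u}}{\omega(u)}\Big)^+,\qquad \Phi_i(x)=\sum_{u\subseteq v}\big(\phi_u+\chi(u)\big),\qquad \Phi(x)=\sum_if_i\Phi_i(x).$$
Here and below, a term with denominator zero counts as zero. The *potential* $\Phi$ is convex and nonincreasing in the stocks.

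A node is *safe* for the item if $s_{\hat u}\ge4\omega(u)$. The *cells* of the item are the maximal safe nodes $u\subseteq v$ with $\chi(u)=0$. They partition $v$. A *rearrangement* changes the production of the item within the bounds $0\le x_t\le1$, keeping its initial stock and its total in each cell.

**Lemma 3**

*(i) A rearrangement keeps the stocks nonnegative. It does not change the boundary, the cells, $C$ or $\Phi$.*

*(ii) Item $i$ has $O(L)(\Phi_i+1)$ unsafe nodes and $O(L)(\Phi_i+1)$ cells.*

*(iii) Suppose that class $j$ uses $p$ bins and that its items have $q$ cells in total. Cut these bins at the ends of these cells into at most $p+q$ parts. The items can be rearranged so that at most $p+2q$ pairs (item, part) have positive production. The total production of the class in each period stays the same, and an integral plan stays integral.*

**Proof.** (i) The stocks at the ends of cells do not change. Inside a cell $u$ they are at least $3\omega(u)$, by (4). So all terms of $\Phi_i$ within cells vanish, and the other terms are unchanged.

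(ii) The minimal unsafe nodes are disjoint. Call a node $u$ *rich* if it contains at least four of them. As $\omega$ is superadditive, one of these, say $u'$, has $\omega(u')\le\omega(u)/4$. Then $s_{\hat u'}\le\omega(u)$, so (4) gives $s_{\hat u}\le2\omega(u)$ and $\phi_u\ge1$.

Hence there are at most $\Phi_i$ rich nodes, and at most $\Phi_i+1$ maximal nodes that are not rich. So there are at most $3(\Phi_i+1)$ minimal unsafe nodes, and each lies in at most $L+1$ nodes. Finally, every node that properly contains a cell is unsafe or has $\chi=1$.

(iii) Consider the transportation problem in which each cell sends its production to the parts that it contains. Take a basic solution. Within each part, share the production of the class among the items according to this solution. $\square$

## 3 The linear program

For a plan on $v$ put
$$\nu_v(x)=K(x)+\sum_if_i\Big[\Big(5-\frac{s^i_{\hat v}}{\omega_i(v)}\Big)^++\chi_i(v)\Big].$$
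This is a convex piecewise linear function of the boundary.

For $0\le l\le m$, the polyhedron $\mathcal S(v,l)$ consists of pairs $(x,\gamma)$, where $x$ is a plan on $v$ of level at most $l$ with stocks at most $T$. The *charge* $\gamma$ is restricted as follows.

- If $v$ is a single period, then $\gamma\ge2^l+C(x)$.
- If $v$ has halves $v_1,v_2$, then there are $\gamma_1,\gamma_2$ with $(x|_{v_r},\gamma_r)\in\mathcal P(v_r,l)$ for $r=1,2$, and $\gamma\ge\gamma_1+\gamma_2+2^l+\nu_v(x)$.

Here
$$\mathcal P(v,k)=\operatorname{conv}\bigcup_{l\le k}\mathcal S(v,l).$$
The linear program is
$$\text{(LP)}\qquad\gamma^*=\min\{\gamma:\ (x,\gamma)\in\mathcal P((0,T],m),\ s^i_0=0\text{ for all }i\}.$$
By induction, $C(x)\le\gamma$ at every point of every $\mathcal P(v,k)$.

**Lemma 4** *LP has polynomial size, and $\gamma^*=O(L^2)\mathrm{OPT}$.*

**Proof.** Write each convex hull with one scaled copy of the variables per term [1]. A copy belongs to a node and a nonincreasing sequence of levels on the path to that node. There are fewer than $2T$ nodes, and at most $2^{L+m+1}=4T^2$ sequences for each.

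Take an optimal schedule. Give each node $v$ the largest class that has a used bin contained in $v$, or 0 if there is none, and call this $l(v)$. This defines a feasible point with charge $C(x)+\sum_v(2^{l(v)}+\nu_v)$. We bound the terms.

Consider a used bin of class $j$ other than $(0,T]$, and an item $i$ of class $j$ made in it. The parent $I=(a,b]$ of the bin is not admissible. Either $i$ switches inside $I$, or $i$ is made throughout $I$. In the second case all other demands in $I$ are produced by period $a$, at a cost above $2^j$. The nodes of one depth are disjoint, so the used bins have total cost $O(L)\mathrm{OPT}$. Hence
$$\sum_v2^{l(v)}\le2T+O(L^2)\mathrm{OPT}.$$

Since $s_a\le x(0,a]$ and $c_t$ is nonincreasing, the terms $K$ at one depth sum to at most $C(x)$. By (N2), $\sum_v\chi_i(v)=O(L^2)$ for each item.

It remains to count the nodes $v=(a,b]$ of one depth with $s_{\hat v}<5\omega(v)$. If the item is idle throughout $v$, then $s_a=s_b+d(v)\ge\max\{s_b+1,\,1.2s_b\}$. If it is made throughout $v$, then $s_b=s_a+\bar d(v)\ge\max\{s_a+1,\,1.2s_a\}$. So there are $O(L)$ such nodes between consecutive switches, and at most one around each switch. Over all depths and items this gives $O(L^2)\mathrm{OPT}$. $\square$

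## 4 Mixing two plans

### 4.1 The mixing lemma

Put $\varepsilon=L^{-3}$. Let $\eta$ be a small power of $1/T$, to be fixed in section 5. In expressions $T^{O(1)}\eta$, the exponent does not depend on this choice.

In this section the set of items consists of some *ordinary* items and at most one *pool* per class. A pool is an item without demand and with $c=0$. It has one cell, no unsafe nodes and potential zero. The bins remain those of section 2.3. Let $R$ be the sum of $f_i$ over the ordinary items.

**Lemma 5** *Let $A$ and $B$ be plans on $v$ of level at most $k$, with stocks at most $T^{O(1)}$. Let $0<w\le\varepsilon$ and $\Psi=\Phi(B)+w\Phi(A)$. In polynomial time one can find a plan $x$ with the following properties, where $\rho=1+O(L^{-2})$.*

(M1) $\|\partial x-w\,\partial A-(1-w)\,\partial B\|_1\le T^{O(1)}\eta$.

(M2) *$x$ uses only bins that $A$ or $B$ uses.*

(M3) $\Phi(x)\le\rho\Psi+R$.

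(M4) $P(x)\le\rho\big(P(B)+wP(A)\big)+2wK(A)+O(L^6)(\Psi+R)+O(L^5)2^k$.

We first explain the idea. The average of $A$ and $B$ has the right boundary, but it pays in full for all bins of $A$. We want to keep about a fraction $w$ of those bins and use them more intensively. The classes are treated from expensive to cheap. Extra production of an expensive item displaces cheaper items, and these follow in fixed proportions.

A vertex argument leaves one fractional bin per constraint. We cannot afford a constraint on the boundary of every cheap item. Instead we only control, for each cheap class, roughly where its production is displaced. The items of that class later restore their boundaries by exchanging periods among themselves.

The rest of this section proves the lemma.

### 4.2 The difference network

Apply Lemma 3(iii) to $A$ and $B$. For $z\in\{A,B\}$, let $Q(z)$ be the sum of $f_i$ over the pairs (item $i$, bin of its class contained in $v$) with positive production. Then
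$$Q(z)\le P(z)-C(z)+O(L)(\Phi(z)+R)+O(2^k).\tag{5}$$

Let $v=(a,b]$, and let $\Delta x$ and $\Delta s$ denote $A$ minus $B$. Take vertices $t$ and $(i,t)$ for $t\in v$. The symbols $(i,a)$ and $(i,b+1)$ stand for the *outside*. There are three types of arcs:

- a *production arc* from $(i,t)$ to $t$, with flow $\Delta x^i_t$;
- a *stock arc* from $(i,t+1)$ to $(i,t)$, with flow $\Delta s^i_t$, for $a\le t\le b$;
- an *idle arc* from $t$ to the outside, with flow $\sum_i\Delta x^i_t$.

Flow is conserved at every vertex. Reverse the arcs with negative flow. A production arc is *increasing* if it now points to $t$, and *decreasing* otherwise. Sending flow along an arc moves the corresponding quantity from its value in $B$ towards its value in $A$.

Cancel all directed cycles that avoid the outside. Decompose the remaining flow into paths from the outside to the outside. A path without a period vertex is *straight*.

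Any other path that ends in a stock arc has a *tail*, which is its part after the last period vertex $t$. A tail lowers some $x^i_t$. It then runs to the left, raising the stock of $i$, or to the right, lowering it. Its *position* is $t$, and its *kind* is the pair (class of $i$, direction).

Remove the straight paths. Replace the tails by *exit arcs* from $t$ to the outside, one for each item, position and direction. Call the resulting acyclic flow $F$, and delete the arcs without flow.

**Candidates.** Let $I\subseteq v$ be a bin that $B$ does not use, and let $i$ be an item of its class. On $I$ the difference $\Delta s^i$ is nondecreasing, and the vertices $(i,t)$ receive flow only through stock arcs. Divide the increasing arcs of $i$ in $I$ into three groups:

- those with $\Delta s_{t-1}\ge0$, which are all fed from the right through one stock arc;
- those with $\Delta s_t\le0$, which are all fed from the left through one stock arc;
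- at most one other arc.

Each nonempty group $e$ is a *candidate*, with cost $f_e=f_i$. Its class is at most $k$.

There are several groups only if $\Delta s^i$ passes from negative to positive on $I$. Between two such bins $B$ must produce item $i$. Therefore
$$\sum_ef_e\le Q(A)+2Q(B)+2R+O(2^k).\tag{6}$$

### 4.3 The state

The classes are *closed* in the order $m,m-1,\dots,1$. The vertices of closed items become part of the outside. An *inlet* is an arc from the outside to a remaining vertex, and an *outlet* is an arc from a remaining vertex to the outside. A *leg* is a path from an inlet to an outlet.

The weight $\mu(\pi)$ of a leg $\pi$ is the flow $F$ on its first arc, multiplied at each vertex by the fraction of the outflow that takes the next arc of $\pi$. The weights of the legs through an arc $\beta$ sum to $F_\beta$.

The *state* consists of a number $\kappa\le1-\varepsilon$, a number $\lambda_\alpha$ for each inlet $\alpha$, and a number $\theta(\alpha,\beta)$ for each inlet $\alpha$ and outlet $\beta$. It satisfies

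(I1) $\quad0\le\lambda_\alpha\le1$ and $0\le\theta(\alpha,\beta)\le\kappa\lambda_\alpha$.

The *actual flow* $G$ sends $\theta(\alpha,\beta)\mu(\pi)$ along each leg $\pi$ from $\alpha$ to $\beta$. Extend $\lambda$ to all remaining arcs: the arcs leaving a vertex get the $F$-weighted average of the values on the arcs entering it. The flow $\lambda F$ is obtained by sending $\lambda_\alpha\mu(\pi)$ along each leg, so
$$G\le\kappa\lambda F\le(1-w)\lambda F.\tag{7}$$
The values of $\lambda$ are linear in those on the inlets. All arcs of a candidate $e$ have the same value $\lambda_e$.

The current production of item $i$ in period $t$ is that of $B$, plus $G$ on its increasing arc, minus $G$ on its decreasing arc and its exits at $t$. A closed item also has a fixed correction, described in section 4.4.

Initially $\kappa=(1-\varepsilon)(1+\varepsilon)^{-m}$, $\theta\equiv w$ and $\lambda\equiv\lambda_0=w/\kappa$. Note that $\lambda_0\le\rho w$. Besides (I1) we maintain the following, up to errors of $T^{O(1)}\eta$.

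(I2) $G=wF$ on the inlets that are stock arcs.

(I3) For each kind whose class is not closed, $G$ and $wF$ have the same total on the exits of that kind. For a left kind and each $t$, the total of $G$ on the positions $\ge t$ is at least that of $wF$. For a right kind the same holds for the positions $\le t$.

(I4) In each of its cells, a closed item has the same total production as when it was closed.

We also keep two estimates. For an item $i$ that is not closed, expand the exits into tails again, and let $\Lambda^i_t\le|\Delta s^i_t|$ be the flow that $\lambda F$ puts on its stock arc $t$. Define
$$\hat\Phi_i=f_i\sum_{u\subseteq v}\frac{\Lambda^i_{\hat u}}{|\Delta s^i_{\hat u}|}\,\phi_u(A),\qquad
\hat C_i=\sum_{\alpha}c_\alpha\lambda_\alpha F_\alpha+(c^i_{a+1}-c^i_b)\sum_{\sigma}\lambda_\sigma F_\sigma .$$
Here $\alpha$ runs over the increasing arcs of $i$, with unit costs $c_\alpha$, and $\sigma$ runs over its left exits. Both numbers are frozen when $i$ is closed. The estimates are
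$$\hat\Phi=\sum_i\hat\Phi_i,\qquad \hat P=\sum_i\hat C_i+\sum_ef_e\lambda_e .$$
They are affine in the inlet values. The left exits of an item carry a flow $F$ of at most its initial stock in $A$. So initially
$$\hat\Phi\le\lambda_0\Phi(A),\qquad \hat P\le\lambda_0\Big(C(A)+K(A)+\sum_ef_e\Big).\tag{8}$$

### 4.4 Closing a class

To close class $j$ we first turn the production of its items into genuine plans.

(a) Send $w$ times the original flow along each straight path and each tail of class $j$. This leaves *gaps* of unused capacity at the positions of the tails.

(b) For each of the two kinds of class $j$, match the flow $G$ on its exits with its gaps. By (I3), all but $T^{O(1)}\eta$ can be matched so that flow at position $t_1$ gets a gap at a position $t_2\le t_1$ for the left kind, and $t_2\ge t_1$ for the right kind.

(c) Move the production that $G$ removes at $t_1$ into the matched gap at $t_2$. For the stock, this means sending the flow along an initial part of its tail. Send the unmatched flow along its whole tail.

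The creation and refilling of the gaps form the fixed correction. Gaps occur only in periods in which $B$ makes class $j$. By (a) and (I2), the items of class $j$ now have the boundary required in (M1).

All productions are nonnegative, now and later. Indeed, by (7) and (a), at most $|\Delta x^i_t|$ is ever removed from item $i$ in period $t$. The total production in a period is at most the larger of its values in $A$ and $B$. This holds because $G$ is conserved at the period vertex and gaps are not overfilled.

By (7), a stock of class $j$ has moved from $B$ towards $A$ by at most $w|\Delta s_t|+(1-w)\Lambda_t$. So it is nonnegative. If $\Delta s_t\ge0$, it is at least its value $s^B_t$ in $B$. Otherwise it is at least
$$(1-\tau)(1-w)s^B_t+\tau s^A_t,\qquad\text{where }\tau=\Lambda_t/|\Delta s_t|.$$
Multiplying the stocks of $B$ by $1-w$ raises $\phi_u$ only for unsafe nodes, and by at most $4w$. Convexity and Lemma 3(ii) now give, for an ordinary item,
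$$f_i\Phi_i(x)\le f_i\Phi_i(B)+O(wL)f_i\big(\Phi_i(B)+1\big)+\hat\Phi_i.\tag{9}$$

Moving production to the right does not raise its cost. Moving it to the left raises the cost by at most $c^i_{a+1}-c^i_b$ per unit. So the production cost of item $i$ exceeds that in $B$ by at most $\hat C_i$.

Now compute the cells of the items of class $j$. By (I4) and Lemma 3(i), their boundary, potential and production cost will not change any more.

Finally, make the vertices of class $j$ part of the outside. This cuts the old legs into new legs, and the increasing arcs of class $j$ become inlets with their present values of $\lambda$.

Let $\pi'$ be a new leg from $\alpha$ to $\beta$. The weight of an old leg that contains $\pi'$ is the product of three factors: $\mu(\pi')$, a probability for the part before $\alpha$, and a probability for the part after $\beta$. The two probability distributions depend only on $\alpha$ and on $\beta$, respectively. Let the new $\theta(\alpha,\beta)$ be the average of the old $\theta$ under these distributions. The same average of the old inlet values is $\lambda_\alpha$. So (I1) holds, and $G$ and $\lambda$ are unchanged on the remaining arcs.

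### 4.5 Selecting candidates

After closing class $j$, we discard most of its candidates. First cut each of them at the ends of the cells of its item. This raises $\hat P$ by at most $2^j$ per cell.

For each candidate $e$ of class $j$ with $\lambda_e>0$, introduce a variable $\lambda'_e\in[0,1]$. It replaces $\lambda_e$, and it multiplies $\theta$ on the legs that start in $e$ by $\lambda'_e/\lambda_e$. This keeps (I1) and (I2). We impose linear equations, all of which hold at $\lambda'=\lambda$.

(S1) The total production in each cell of each closed item is unchanged.

(S2) The estimates $\hat\Phi$ and $\hat P$ are unchanged.

(S3) Take a cell $J$ of an item of class $j$, and a left kind whose class is not closed. Let $S(t)$ be the actual flow from the candidates of that item in $J$ to the exits of that kind at positions $\ge t$. Let $S'(t)$ be its new value. For each $r\ge0$ with $S(a+1)\ge\eta(1+\varepsilon)^r$, let $t_r$ be the largest $t$ with $S(t)\ge\eta(1+\varepsilon)^r$. We require
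$$S'(a+1)=S(a+1),\qquad S'(t_r)=S(t_r)\quad\text{for all these }r.$$
Right kinds are treated symmetrically.

Since $S\le T$, (S3) consists of $O(mL/\varepsilon)=O(L^5)$ equations per cell of class $j$. Choose $\lambda'$ to be a vertex of the resulting polytope. The number of values strictly between 0 and 1 is at most the number of equations, that is, at most
$$2+\#\{\text{cells of closed items}\}+O(L^5)\,\#\{\text{cells of class }j\}.\tag{10}$$

It remains to restore (I3). Fix $J$ and a left kind. If $\eta(1+\varepsilon)^r\le S(t)<\eta(1+\varepsilon)^{r+1}$, then $t\le t_r$, and so $S'(t)\ge S(t_r)\ge S(t)/(1+\varepsilon)$. Hence
$$(1+\varepsilon)S'(t)\ge S(t)-\eta\qquad\text{for all }t.$$
Multiply $\theta$ by $1+\varepsilon$ on the legs counted in $S'$. Then reduce it on those legs, beginning with the earliest positions, until their total is $S(a+1)$ again. The flow to the positions $\ge t$ is now
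$$\min\{(1+\varepsilon)S'(t),\,S(a+1)\}\ge S(t)-\eta .$$
Do this for all cells and kinds, with right kinds treated symmetrically, and multiply $\kappa$ by $1+\varepsilon$.

Then (I1) and (I3) hold. The adjusted legs end in exits of items that are not closed, and their total out of each cell is unchanged. So (S1) still gives (I4). After all $m$ classes we have $\kappa=1-\varepsilon$.

### 4.6 The bounds

All sums over legs can be computed by dynamic programming, since the network is acyclic. To keep the numbers short, round $\theta$ down and the inlet values up to multiples of $\eta$ after each selection. This preserves (I1) and all zero values. It disturbs the other quantities by $T^{O(1)}\eta$.

At the end, round the productions down to multiples of $\eta$. Raise the initial stocks to multiples of $\eta$, far enough that no stock at the end of a cell is below its value at closing. By (4), the result is a plan whose potential is at most that at closing. For small $\eta$ the costs are disturbed by less than 1.

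Properties (M1) and (M2) follow from the construction. Summing (9) and using (8) gives (M3).

A bin contained in $v$ and not used by $B$ is used by $x$ only if it contains a candidate with $\lambda_e>0$. So $P(x)$ is at most $P(B)+\hat P$ plus the cost of the candidates with $0<\lambda_e<1$.

Multiply (10) by $2^j$ and sum over $j\le k$. A cell of an ordinary item $i$ contributes $O(L^5)f_i$, and the pools and the constant terms contribute $O(L^5)2^k$. By Lemma 3(ii) and (M3), the total is
$$O(L^6)(\Psi+R)+O(L^5)2^k.$$
This also bounds the increase of $\hat P$ caused by cutting candidates. Together with (5), (6) and (8) it gives (M4). $\square$

## 5 Rounding the linear program

### 5.1 From the linear program to a plan

A set of items of one class can be replaced by a pool. A plan $\xi$ then gives the pool the production $\sum_i x^i_t$ and the stock $\sum_i(s^i_t+d^i(0,t])$, where the sums run over that set.

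**Lemma 6** *Let $(\xi,\gamma)\in\mathcal P(v,k)$ be given with its convex decompositions, and let some items be pooled. In polynomial time one can find a plan $x$ for the resulting items that uses only bins used by $\xi$ and satisfies*
$$\|\partial x-\partial\xi\|_1\le T^{O(1)}\eta,\qquad\Phi(x)=O(\gamma),\qquad P(x)\le O(L^8)\gamma+O(L^5)2^k.$$

**Proof.** If $v$ is a single period, take $x=\xi$. Otherwise we perform five steps.

*Pooling.* Put every ordinary item for which $v$ is a cell of $\xi$ into the pool of its class. Each remaining ordinary item $i$ contributes at least $f_i$ to $\nu_v(\xi)$. So $R\le\nu_v(\xi)$.

*Grouping.* Write $(\xi,\gamma)=\sum_lw_l(\xi^l,\gamma^l)$, with terms in $\mathcal S(v,l)$. Let $\gamma'$ be the weighted average of the charges $\gamma_1+\gamma_2$ of the halves. Let $\gamma''$ be the weighted average of $2^l+\nu_v(\xi^l)$. Then $\gamma'+\gamma''\le\gamma$ and $R\le\gamma''$.

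Divide the levels, from low to high, into groups $g=1,2,\dots$. Let $W_g$ be the weight of the levels not yet grouped, and stop when it is zero. Group $g$ ends with the largest level $k_g$ for which $\sum_{l\ge k_g}w_l>\varepsilon W_g$. Then $W_{g+1}\le\varepsilon W_g$, so group $g$ has weight at least $(1-\varepsilon)W_g$. Moreover,
$$\sum_gW_g\le2,\qquad\sum_gW_g2^{k_g}\le\varepsilon^{-1}\sum_lw_l\sum_{g:\,k_g\le l}2^{k_g}\le2L^3\gamma''.\tag{11}$$

*Joining.* Let $\xi_g$ be the weighted average of the points in group $g$. It has level at most $k_g$, and its halves, with their averaged charges, lie in $\mathcal P(v_1,k_g)$ and $\mathcal P(v_2,k_g)$. Round both halves recursively. Where their stocks at the midpoint differ, raise all stocks of that item in the lower half by the difference. This gives a plan $B_g$ on $v$.

Joining adds at most $2^{k_g+1}$ to $P$, for the bins equal to $v$. It adds at most $\nu_v(\xi_g)$ to $\Phi$, since the boundary error is below 1.

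*Mixing.* For the last group put $A_g=B_g$. For the other groups, in decreasing order, obtain $A_g$ from Lemma 5 with $A=A_{g+1}$, $B=B_g$ and $w=W_{g+1}/W_g$. The plan $A_1$ has the boundary of $\xi$, up to a small error.

*Unpooling.* Suppose that a pool produces $X$ in $\xi$ and $X'$ in $A_1$. Consider one of its members, which is an item pooled in the first step or the earlier pool. If it produces $X_i$ in $\xi$, give it the fraction $X_i/\max\{X,X'\}$ of the production of the pool in every period. Give it the anchor stock that it has in $\xi$.

By (4), its stocks are nonnegative and its potential is zero. No new bin is used. The production cost grows by at most $C(\xi)\le\gamma$. This is the plan $x$.

We now check the bounds. Joining at most doubles the sum of the two boundary errors. Mixing adds $T^{O(1)}\eta$ to an average of errors, and unpooling adds nothing. So the error is at most $4^LT^{O(1)}\eta=T^{O(1)}\eta$. There is at most one recursive call per node and nonincreasing sequence of levels, so the running time is polynomial.

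Suppose that the recursive calls satisfy $\Phi\le\Gamma_1\gamma$ and $P\le\Gamma_2\gamma+c_0L^52^k$ for their own $\gamma$ and $k$. Put $\bar\rho=\rho^{m+1}/(1-\varepsilon)=1+O(1/L)$. Multiply (M3) by $W_g$ and sum over $g$. This gives
$$\Phi(A_1)\le\bar\rho\,(\Gamma_1\gamma'+3\gamma'').$$
So $\Gamma_1$ becomes $\bar\rho\max\{\Gamma_1,3\}$, and it stays $O(1)$ over $L$ depths. In the same way, $W_g\Phi(A_g)$ and $W_g\Phi(B_g)$ are $O(\gamma)$ for every $g$. Since $K$ is linear in the boundary, also $W_gK(A_g)=O(\gamma)$.

Now multiply (M4) by $W_g$, sum over the at most $m+1$ groups, and use (11). We obtain
$$P(x)\le\bar\rho\,\Gamma_2\gamma'+O(L^8)\gamma''+O(L^7)\gamma+O(L^5)2^k.$$
The terms $c_0L^52^{k_g}$ of the recursive calls are part of $O(L^8)\gamma''$. The last term comes from (M4) alone, so $c_0$ can be taken to be an absolute constant. Thus $\Gamma_2$ becomes $\max\{\bar\rho\Gamma_2,O(L^8)\}+O(L^7)$, and it stays $O(L^8)$ over $L$ depths. $\square$

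### 5.2 From a plan to a schedule

**Lemma 7** *Let $x$ be a plan on $(0,T]$ with $\sum_is^i_0\le T^{-8}$. In polynomial time one can find a feasible schedule of cost*
$$O\Big(P(x)+L\Phi(x)+L\sum_if_i\Big).$$

**Proof.** Minimize $C+L\Phi+T^8\sum_is^i_0$ over the plans that use only bins used by $x$. This is a minimum cost flow problem with separable convex costs and integer breakpoints, so it has an integral optimum. Its value is at most $C(x)+L\Phi(x)+1<T^8$. Hence the integral optimum has no initial stock.

Apply Lemma 3(iii) to this schedule. Weighted by their start-up costs, the parts and the pairs (item, part) with production have a total within the claimed bound. It remains to make the production of each pair consecutive.

We form *blocks* from left to right. Take the first period that lies in a part but not yet in a block. Among the parts that contain it, choose one that reaches furthest, and let the block run to its end. Each part is chosen at most once and meets at most two blocks.

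Consider a block $I=(a,b]$, chosen from a part of class $j$ with exempt item $i^*$. The block satisfies (3), and it lies in one cell of $i^*$. For each $i\ne i^*$, call its first $(d^i(I)-s^i_a)^+$ units in $I$ *early*, and the others *late*. A *lot* consists of the early units, or the late units, of one item in one part within $I$. Reorder the block as follows.

- Run the early lots consecutively from period $a+1$, in the order of their last periods.
- Run the late lots consecutively up to period $b$, in the order of their first periods.
- Run the units of $i^*$ consecutively in between.

No early lot ends later than before, and no late lot starts earlier. The stocks at the ends of the block do not change. For $i^*$ the change is a rearrangement.

For $i\ne i^*$, compare with the rearrangement that packs each early lot against its last period and each late lot against its first period. By Lemma 3(i), that plan is feasible and has the old cost. Relative to it, the early units move left and the late units move right. The initial stock and the early units cover all demand in $I$, so the stock stays nonnegative.

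Late units do not become more expensive. The early units cost at most $\sum_{i\ne i^*}c^i_{a+1}d^i(I)\le2^j$ in total. Each pair (item, part) gives at most four runs. $\square$

**Proof of Theorem 1.** Bring the instance into normal form and solve LP. Choose $\eta$ so small that the requirements above hold and the boundary error in Lemma 6 is at most $T^{-8}$. Apply Lemma 6 to $(0,T]$ without pools, and then apply Lemma 7.

Both $2^m$ and $\sum_if_i$ are at most OPT. So the schedule costs $O(L^8)\gamma^*+O(L^5)\mathrm{OPT}$, which is $O(L^{10})\mathrm{OPT}$ by Lemma 4. Lemma 2 adds a factor $O(L)$. $\square$

## 6 Concluding remarks

The restriction on the start-up costs cannot be dropped. Take an instance of 3-Partition [8], with numbers $a_1,\dots,a_{3q}$ that sum to $qb$ and lie strictly between $b/4$ and $b/2$. For each $r$ create one separating period followed by $a_r$ further periods. Item 0 has a demand in every separating period, holding cost 1 and no start-up cost. Each of $q$ other items has demands in the last $b$ periods and no holding cost. Its start-up cost is 0 directly after a separating period and 1 elsewhere. A schedule of cost zero exists exactly when the partition exists. So if start-up costs depend on both the item and the period, no approximation ratio is possible unless P = NP.

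Theorem 1 also applies, in pseudo-polynomial time, to multi-item capacitated lot-sizing with integer capacities $U_p$, integer demands, set-up costs $f_i$ and holding costs $h^i_p\ge0$. Replace period $p$ by $U_p+1$ short periods, and put its demands and holding costs in the last of them. Make the demands binary by moving the excess to earlier periods, which lowers the cost of every schedule by the same constant. Add an item with no start-up cost, a prohibitive holding cost, and a demand in the first short period of each $p$. This item separates the runs of different periods. The ratio is $O(\log^{11}U)$, where $U=\sum_p(U_p+1)$, and the running time is polynomial in $U$ and the input size.

We have not tried to minimize the exponent, and the algorithm is not meant for computation. Whether a constant ratio can be reached in polynomial time is left open. It would also be interesting to find explicit multi-item inequalities in the original variables, in the style of the hole-bucket inequalities, with a polylogarithmic gap.
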